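\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\s}{\bm{s}}
\newcommand{\p}{\bm{p}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\U}{\mathcal U}
\newcommand{\mS}{\mathcal S}
\newcommand{\mA}{\mathcal A}
\newcommand{\mD}{\mathcal D}
\newcommand{\mF}{\mathcal F}
\newcommand{\mV}{\mathcal V}
\newcommand{\mO}{\mathcal O}
\newcommand{\Q}{\mathsf Q}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
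\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title{The Price of Universality: Tight Bounds on Step-Size Tuning for Smooth Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a gradient method solves a smooth minimax problem often depends on how its step-sizes are balanced, and universal methods aim to relieve the user of this choice. We determine the cost of a strong form of that aim: solving every problem that a well-tuned method solves. Suppose that projected gradient descent ascent (GDA), with one known step-size and $k$ smaller unknown ones, reaches an $\epsilon$-game stationary point of a box-constrained problem in $T$ iterations from every starting point, and tolerates relative errors $\delta\le 1/100$ in the step-sizes. We prove that every randomized algorithm needs $\Omega(TM)$ gradient queries on such problems, where $M$ is the largest number of $10\delta$-separated candidate step-size vectors. Grid search attains the same bound with $\delta$ in place of $10\delta$. The lower bound holds in dimension polynomial in $kT$, once $1/\epsilon$ exceeds a fixed polynomial in $kT$ and $T$ exceeds a constant times $\kappa\log(1/(\delta\epsilon))$, where $\kappa$ bounds the step-size ratios. In this regime, not knowing which of $k$ blocks should take half steps costs a factor $\Theta(2^k)$, and competing with ordinary GDA whose two step-sizes are tuned exactly takes $2^{\Theta(T)}$ queries. These exponential bounds use nonconvex-nonconcave problems, each with a unique stationary point to which the tuned method converges globally and linearly. When $1/\epsilon$ also exceeds a polynomial in $M$, the bound $\Omega(TM)$ holds even for nonconvex-strongly-concave problems.
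\end{abstract}

\noindent\textbf{Keywords.} Smooth Minimax Optimization, Universal Methods, Oracle Complexity

\section{Introduction}\label{sec:intro}
This paper concerns the choice of step-sizes for the problem
\begin{equation}\label{eq:prob}
\min_{\x\in\X}\max_{\y\in\Y} f(\x,\y), \tag{P}
\end{equation}
in which $f$ has a Lipschitz gradient and $\X\subseteq\R^n$, $\Y\subseteq\R^d$ are compact boxes. In smooth minimization, any sufficiently small step-sizes lead to a stationary point, and tuning affects only the speed. For Problem~\eqref{eq:prob}, the ratios between the step-sizes can decide whether gradient descent ascent (GDA) converges at all. Separate step-sizes for the two players are therefore standard in both practice and theory \citep{heusel2017,lin2020}.

Theory supplies suitable ratios under two kinds of hypotheses. Conditions of variational inequality (VI) type call for treating the players alike \citep{mokhtari2020,diakonikolas2021}. One-sided conditions, such as concavity or a Kurdyka-\L{}ojasiewicz (K\L{}) inequality for one player, call for letting that player move faster \citep{lin2020,zhang2020,li2025}. A user seldom knows which hypothesis holds. Building on \citet{zheng2023}, \citet{zheng2025} respond with the doubly smoothed optimistic method DS-OGDA, which they study on five classes defined by convexity, concavity and K\L{} inequalities. They formulate two goals. \emph{Universal applicability} asks for one parameter choice that works throughout, and \emph{optimal achievability} asks for the best rates once the parameters are tuned. They observe that the universal methods of convex minimization \citep{nesterov2015} meet both goals at once, with no tuning.

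The natural end point of this program does not refer to a list of structural classes:
\begin{center}
\emph{Is there one algorithm that efficiently solves every minimax problem\\ that a well-tuned gradient method solves?}
\end{center}
We grant the algorithm a strong promise. The variables form $k+1$ blocks, each with its own step-size; $k=1$ is ordinary two-timescale GDA. The largest step-size is known. For some unknown choice of the others, GDA reaches an $\epsilon$-game stationary point in $T$ iterations \emph{from every starting point}, even if the step-sizes are perturbed by a relative amount $\delta$. The algorithm may use gradients in any way and need not resemble GDA. One option is grid search, which runs GDA once for each candidate. One would hope to do much better, since a failed run ought to say something about which step-sizes are wrong.

We show that in the worst case it says nothing. Let $\kappa$ bound the ratios of the step-sizes, and let $M$ be the largest number of candidates that are pairwise $10\delta$ apart on a logarithmic scale. Suppose that $\delta\le1/100$, $\epsilon\le(kT)^{-C}$ and $T\ge C\kappa\log(1/(\delta\epsilon))$ for an absolute constant $C$. Then every randomized algorithm needs $\Omega(TM)$ queries (Theorem~\ref{thm:main}). Grid search is thus optimal up to a constant factor in its cost and a factor $10$ in its mesh. Within this range of parameters, we obtain the following consequences; see also Table~\ref{tab:main}.
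\begin{enumerate}[label=(\roman*)]
\item If each of $k$ blocks should take either full or half steps, with a tolerance of one percent, the complexity is $\Theta(2^kT)$. In particular, there are problems of dimension $k^{\mO(1)}$ that tuned GDA solves to inverse-polynomial accuracy in $\mO(\log k)$ iterations, and on which every algorithm that is not told the step-sizes needs $\Omega(2^k)$ queries.
\item For ordinary GDA with one unknown ratio, the complexity is $\Theta(T(1+\delta^{-1}\log\kappa))$. If the ratio lies in $[1/2,1]$ and may be tuned exactly, it is $2^{\Theta(T)}$.
\item If $\epsilon\le(kTM)^{-C}$, the bound $\Omega(TM)$ holds even when $f$ is known to be strongly concave in $\y$ with a constant condition number.
\end{enumerate}
Exponential costs at inverse-polynomial accuracy cannot occur in smooth minimization, where $\mO(\epsilon^{-2})$ queries always suffice. Nor can they occur for nonconvex-concave problems, so the instances behind them are necessarily nonconvex-nonconcave. Statement~(iii) shows that, at finer accuracy, the full cost of grid search is unavoidable even inside the classes of \citet{zheng2025}.

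\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
\hline
\textbf{Unknown step-sizes} & \textbf{Tolerance} & \textbf{Query complexity} & \textbf{Reference}\\
\hline
$[1/\kappa,1]^k$ & $\delta$ & $T\cdot\Theta(1+\delta^{-1}\log\kappa)^k$ & Corollary~\ref{cor:main}(i)\\
$\{1/2,1\}^k$ & $1/100$ & $\Theta(2^kT)$ & Corollary~\ref{cor:main}(ii)\\
$[1/2,1]^k$ & $0$ & $2^{\Theta(kT)}$ & Corollary~\ref{cor:main}(iii)\\
\hline
\end{tabular}
\caption{Cost of solving all problems that tuned GDA solves in $T$ iterations. Each entry is an upper and a lower bound, for the range of $T$ and $\epsilon$ stated in Corollary~\ref{cor:main}.}
\label{tab:main}
\end{table}

Because the promise covers every starting point, it is not enough to hide a solution along one trajectory. The objective sees only the current iterate, yet it must recognize the step-sizes that produced it. We arrange this in three stages. A weakly weighted copy of an intractable problem keeps some variables drifting. Other variables follow the drift as linear filters, and an algebraic identity between the filters exposes the step-sizes to arbitrary precision. Finally, each candidate activates its own chain of hidden directions. Exploring a chain takes $\Omega(T)$ queries, and only one chain leads to the solution.

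Earlier lower bounds address different questions. \citet{bernasconi2026} prove that general nonconvex-nonconcave problems over boxes need exponentially many queries, following work on coupled constraints by \citet{daskalakis2021}. Their instances carry no promise that any method converges. We use their theorem as one ingredient, in a randomized form for which we give a short proof. The worst-case complexities of the nonconvex-concave and nonconvex-P\L{} classes have recently been determined \citep{pan2026a,zhang2026,pan2026b}, and parameter-free methods are known under strong concavity \citep{li2023}. Those results concern the worst problem in a structural class, whereas we compare with the best tuning for the problem at hand. In that sense the closest work is that of \citet{kunstner2023}, who compete with the best diagonal preconditioner for strongly convex minimization at a cost polynomial in the dimension. \citet{carmon2024} prove lower bounds on the price of unknown parameters in stochastic convex optimization. Our chains adapt the hidden-direction technique of \citet{woodworth2016} and \citet{carmon2020}.

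\medskip
\noindent\textbf{Notation.}
We write $\bu=(\x,\y)$, $\U=\X\times\Y$ and $G=[\nabla_{\x}f;-\nabla_{\y}f]$. The norm $\|\cdot\|$ is Euclidean for vectors and the induced norm for matrices and tensors. The normal cone of $\U$ at $\bu$ is $\partial\iota_{\U}(\bu)$, and $\proj_{\U}$ is the projection onto $\U$. The expression $a=a'\pm e$ means $|a-a'|\le e$. Logarithms are natural, and constants hidden in $\mO(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute unless stated otherwise. We fix a nondecreasing $C^\infty$ function $\sigma:\R\to[0,1]$ with $\sigma=0$ on $(-\infty,1/4]$ and $\sigma=1$ on $[1/2,\infty)$.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:main} defines the problem class and states the results, which are proved in Section~\ref{sec:proof}. Section~\ref{sec:existing} draws consequences for DS-OGDA and other methods, and gives a condition under which tuning is cheap. Section~\ref{sec:conclusion} closes with open questions.

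\section{Main Results}\label{sec:main}
The following normalization is in force throughout, so that the accuracy $\epsilon$ has an absolute meaning.
\begin{assumption}\label{ass:1}
The set $\U$ is a product of compact intervals with $\diam(\U)\le1$. The gradient of $f$ is $1$-Lipschitz and has norm at most $1$ on $\U$.
\end{assumption}

\subsection{GDA with Block Step-Sizes}
Let $k\ge1$. The coordinates of $\bu$ are partitioned into blocks $0,1,\ldots,k$, each owned by one player. Block $0$ belongs to the minimizing player and block $1$ to the maximizing player. The owners of the other blocks are arbitrary and fixed. Block $0$ has step-size $\eta_0=1$. The remaining step-sizes $\bet=(\eta_1,\ldots,\eta_k)$ lie in a known nonempty set $\mS\subseteq[1/\kappa,1]^k$, where $\kappa\ge1$.

For $\delta\ge0$, let $\mD(\bet,\delta)$ be the set of diagonal matrices whose entries on block $i$ lie in $[e^{-\delta}\eta_i,e^{\delta}\eta_i]$ for $0\le i\le k$. Let $D_{\bet}$ be the single element of $\mD(\bet,0)$. An \emph{$(\bet,\delta)$-run} is a sequence
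\[
\bu^{t+1}=\proj_{\U}\big(\bu^t-D^tG(\bu^t)\big),\qquad \bu^0\in\U,\quad D^t\in\mD(\bet,\delta).
\]
We measure the distance between two candidates $\ba,\ba'\in\mS$ by $\max_i|\log(a_i/a_i')|$. A set is \emph{$\delta$-separated} if its pairwise distances are at least $\delta$. For $\delta>0$, let $M(\delta)$ be the largest size of a $\delta$-separated subset of $\mS$. Algorithm~\ref{alg:grid} is the baseline.

\begin{algorithm}[ht]
\caption{Grid Search}\label{alg:grid}
\begin{algorithmic}
\STATE Choose a maximal $\delta$-separated subset of $\mS$ and a point $\bu^0\in\U$.
\FOR{each $\ba$ in this subset}
\STATE Compute $\bu^{t+1}=\proj_{\U}(\bu^t-D_{\ba}G(\bu^t))$ for $t=0,\ldots,T-1$.
\STATE Return $\bu^T$ if it is an $\epsilon$-game stationary point.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Results}
We use the same notion of game stationarity as \citet{zheng2025}.
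\begin{definition}[Game stationarity]
A point $(\x,\y)\in\U$ is an \emph{$\epsilon$-game stationary point} ($\epsilon$-GS) if
\[
\dist(\bm0,\nabla_{\x}f(\x,\y)+\partial\iota_{\X}(\x))\le\epsilon
\quad\text{and}\quad
\dist(\bm0,-\nabla_{\y}f(\x,\y)+\partial\iota_{\Y}(\y))\le\epsilon .
\]
\end{definition}

\begin{definition}[Tunable problems]\label{def:class}
Let $T\ge1$ be an integer and $\epsilon>0$. The class $\mF=\mF(\mS,\delta,T,\epsilon)$ consists of the problems, of any dimension, that satisfy Assumption~\ref{ass:1} and admit some $\bet\in\mS$ such that, in every $(\bet,\delta)$-run, $\bu^t$ is an $\epsilon$-GS for all $t\ge T$.

An algorithm is given $\U$, the blocks and $(\mS,\delta,T,\epsilon)$, and may query $f$ and $\nabla f$ at points of $\U$. We denote by $\Q$ the least number of queries with which a randomized algorithm returns a $3\epsilon$-GS with probability at least $1/2$ on every problem in $\mF$.
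\end{definition}
The factor $3$ is used only for the upper bound when $\delta=0$. Our main theorem bounds $\Q$ from both sides.

\begin{theorem}[Price of universality]\label{thm:main}
There are absolute constants $c>0$ and $C\ge\max\{8,2/c\}$ such that the following hold for $0<\delta\le1/100$ and $M=M(10\delta)$.
\begin{enumerate}[label=(\roman*)]
\item {\rm(Grid search)} $\Q\le(T+1)M(\delta)$.
\item {\rm(General problems)} If $\epsilon\le(kT)^{-C}$ and $T\ge C\kappa\log(1/(\delta\epsilon))$, then $\Q\ge cTM$.
\item {\rm(Strongly concave dual)} If in addition $\epsilon\le(kTM)^{-C}$, then $cTM$ queries are necessary even on the subclass of $\mF$ in which $f(\x,\cdot)$ is $c$-strongly concave for every $\x\in\X$.
\end{enumerate}
\end{theorem}

The problems that prove the lower bounds are much better behaved than Definition~\ref{def:class} requires.

\begin{theorem}[Properties of the hard problems]\label{thm:hard}
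Put $Z=kT$ in case~(ii) of Theorem~\ref{thm:main} and $Z=kTM$ in case~(iii). In either case, the lower bound holds on a family of $C^\infty$ problems of dimension at most $Z^C$, even if queries return derivatives of all orders. Each problem in the family has the following properties.
\begin{enumerate}[label=(\roman*)]
\item It has exactly one $0$-GS $\bu^\star$. Near $\bu^\star$, $f$ is a strongly-convex-strongly-concave quadratic.
\item There is $\bet\in\mS$ such that, for all $0<h\le1$ and $0\le\xi\le(\delta/Z)^C$, every sequence
\begin{equation}\label{eq:inexact}
\bu^{t+1}=\proj_{\U}\big(\bu^t-hD^t(G(\bu^t)+\bm\xi^t)\big),\qquad \bu^0\in\U,\quad D^t\in\mD(\bet,\delta),\quad\|\bm\xi^t\|\le\xi,
\end{equation}
satisfies
\begin{equation}\label{eq:linear}
\|\bu^t-\bu^\star\|\le\exp\Big(-\frac{c}{\kappa}\Big(ht-\frac T2\Big)\Big)+C\kappa\xi\qquad\text{for all }t\ge\frac{T}{2h}.
\end{equation}
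For these $t$, the point $\bu^t$ is a $\|\bu^t-\bu^\star\|$-GS.
\end{enumerate}
\end{theorem}

For the usual sets of candidates, the two sides of Theorem~\ref{thm:main} match as follows.

\begin{corollary}[Tight bounds]\label{cor:main}
Let $T\ge2$ and $\epsilon\le(kT)^{-C}$.
\begin{enumerate}[label=(\roman*)]
\item {\rm(Unknown ratios)} If $\mS=[1/\kappa,1]^k$, $0<\delta\le1/100$ and $T\ge C\kappa\log(1/(\delta\epsilon))$, then
\[
cT\,11^{-k}(1+\delta^{-1}\log\kappa)^k\le\Q\le2T(1+\delta^{-1}\log\kappa)^k .
\]
\item {\rm(Fast and slow blocks)} If $\mS=\{1/2,1\}^k$, $\delta=1/100$ and $T\ge2C\log(100/\epsilon)$, then $\Q=\Theta(2^kT)$.
\item {\rm(Exact tuning)} If $\mS=[1/2,1]^k$, $\delta=0$ and $T\ge4C\log(1/\epsilon)$, then $\Q=2^{\Theta(kT)}$.
\end{enumerate}
\end{corollary}

\begin{remark}
(i) With $\epsilon=Z^{-C}$, the hypotheses hold for all sufficiently large $T$. In Corollary~\ref{cor:main}(ii), $T=\mO(\log(2k))$ is large enough. (ii) The lower bound in Corollary~\ref{cor:main}(iii) uses problems whose step-sizes are specified to $\Theta(T)$ digits, whereas Corollary~\ref{cor:main}(ii) needs only one percent accuracy. (iii) Giving the largest step-size to the minimizing player is a convention, since we may negate $f$ and exchange the players. If the fastest block is also unknown, the lower bounds persist and grid search costs a further factor $k+1$.
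\end{remark}

\section{Proof of Main Results}\label{sec:proof}
We construct the hard problems in Section~\ref{sec:construction}, analyze the tuned method in Section~\ref{sec:tuned}, and analyze arbitrary algorithms in Section~\ref{sec:lower}. Together these prove Theorem~\ref{thm:hard} and parts (ii) and (iii) of Theorem~\ref{thm:main}. Section~\ref{sec:upper} treats the remaining claims.

Until then, we assume the hypotheses of case~(ii) or case~(iii), and we fix a $10\delta$-separated set $\mA\subseteq\mS$ of size $M$. The constant $C$ is chosen last, and no hidden constant depends on it. The hypotheses give
\begin{equation}\label{eq:sizes}
\kappa\log(Z/\delta)\le T/C,\qquad M\le(\kappa/\delta)^k\le e^{kT}.
\end{equation}

\subsection{Construction of the Hard Problems}\label{sec:construction}
Consider a function $f_0$ on $[0,1]^\ell$ whose variables $\w$ are divided between the two players, and let $G_0$ be its descent-ascent operator, defined like $G$. The first-order gains from moving $w_j$ to $1$ and to $0$ are
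\[
\Gamma_j^+(\w)=-G_{0,j}(\w)(1-w_j),\qquad \Gamma_j^-(\w)=G_{0,j}(\w)\,w_j .
\]
At most one of the two is positive. Given $\nu>0$, we call $\w$ \emph{solved} if all these gains are at most $\nu$.

\begin{proposition}[Intractable core]\label{prop:core}
For every integer $Q\ge3$ there are $\ell\ge1$, $\nu\in(0,1]$ and a family of $C^\infty$ functions $f_0$ on $[0,1]^\ell$, with a common division of the variables, that have two properties. First, $f_0$ and its derivatives of orders one to three have norm at most $1$. Second, for every randomized algorithm that makes $Q$ queries for derivatives of all orders, there is a member of the family on which it queries a solved point with probability at most $1/8$. The family can be chosen to satisfy either of the following:
\begin{enumerate}[label=(\alph*)]
\item $\ell$ and $1/\nu$ are at most $(2\log Q)^{\mO(1)}$;
\item $\ell$ and $1/\nu$ are at most $Q^{\mO(1)}$, and all variables belong to the minimizing player.
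\end{enumerate}
\end{proposition}
Version~(a) is a form of the theorem of \citet{bernasconi2026}, and version~(b) is a form of the lower bound of \citet{carmon2020}. Both are proved in Appendix~\ref{app:core}. We take $Q=TM$, and use version~(a) in case~(ii) and version~(b) in case~(iii). By \eqref{eq:sizes}, $\ell$ and $1/\nu$ are at most $Z^{\mO(1)}$ in both cases. Set
\[
\alpha=\frac{\nu}{10^4T},\qquad \rho=\frac{\alpha\nu}{4\kappa},\qquad b=\frac{\delta\rho}{100k\ell},\qquad W=\lceil32\log(8T^2M^2)\rceil .
\]

\paragraph{Variables.}
We first define an objective $\hat f$ and normalize it at the end. Its variables are listed below; the numbers $J$ and $\gamma_l$ are specified shortly.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|l|l}
Variable & Range & Scale & Block\\
\hline
$\w$ & $[0,1]^\ell$ & $1$ & $0$ (minimizing part), $1$ (maximizing part)\\
$\z_i$, $0\le i\le k$ & $[-1,2]^\ell$ & $b$ & $i$\\
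$\z_i'$, $1\le i\le k$ & $[-2,3]^\ell$ & $b^2$ & $0$\\
$\s_l$, $1\le l\le J$ & $[-1,1]^W$ & $\gamma_l/\sqrt W$ & $0$
\end{tabular}
\end{center}
The decision vector $\hat\bu=(\hat\x,\hat\y)$ consists of these variables \emph{multiplied by their scales}, and it ranges over a box $\hat\U$. Gradients, Hessians and distances refer to $\hat\bu$.

\paragraph{Filters.}
Let $\varsigma_i=1$ if block $i$ minimizes and $\varsigma_i=-1$ if it maximizes. Define
\[
f_{\rm fil}=\frac{b^2}{2}\sum_{i=0}^k\varsigma_i\|\z_i-\w\|^2+\frac{b^4}{2}\sum_{i=1}^k\|\z_i'-\z_i\|^2 .
\]
Under GDA, $\z_i$ follows $\w$ at a rate proportional to $\eta_i$, and $\z_i'$ follows $\z_i$ at a rate proportional to $\eta_0=1$. The small scales make the reverse influences negligible. For ideal filters, the resolvent identity gives $\z_i-\z_i'=\eta_i(\z_0-\z_i')$ once transients have died out, whatever the motion of $\w$. We read off $\eta_i$ from this relation, using only coordinates of $\w$ that are certain to move. Put
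\[
v_j(\w)=\sigma\Big(\frac{\Gamma_j^+(\w)}{\nu}\Big)-\sigma\Big(\frac{\Gamma_j^-(\w)}{\nu}\Big),\qquad
\omega(\w)=\sigma\bigg(\sum_{j,\pm}\sigma\Big(\frac{\Gamma_j^\pm(\w)}{2\nu}\Big)\bigg).
\]
If $\omega(\w)>0$, then some gain exceeds $\nu/2$, so $|v_j(\w)|=1$ for some $j$. If $\w$ is not solved, then $\omega\equiv1$ near $\w$.

For $1\le i\le k$, let $E_i=\langle\bv(\w),\z_i-\z_i'\rangle$ and $E_i'=\langle\bv(\w),\z_0-\z_i'\rangle$. Fix a $C^\infty$ function $\zeta:\R\to[0,1]$ that equals $1$ on $[-3,3]$ and vanishes outside $[-4,4]$. For $\ba\in\mA$, define
\[
\chi_{\ba}=\prod_{i=1}^k\sigma\Big(\frac{E_i}{\rho}\Big)\,\zeta\Big(\frac{a_iE_i'-E_i}{\delta E_i}\Big),
\]
where a factor is read as $0$ when $E_i\le\rho/4$. This function is smooth. On its closed support, $a_iE_i'/E_i\in[1-4\delta,1+4\delta]$ for every $i$. Since $\log\frac{1+4\delta}{1-4\delta}<10\delta$, \emph{the closed supports of the functions $\chi_{\ba}$ are pairwise disjoint}.

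Now choose the correct candidate $\bet\in\mA$, and set
\[
\pi_{\bet}=\omega\chi_{\bet}+1-\omega,\qquad \pi_{\ba}=\omega\chi_{\ba}\quad(\ba\ne\bet).
\]
These functions take values in $[0,1]$, and near any point all but two of them vanish identically. The chain rule and the derivative bounds on $f_0$ give a number $1\le B\le(Z/\delta)^{\mO(1)}$, independent of $f_0$ and $\bet$, with $\|\nabla\pi_{\ba}\|\le B$ and $\|\nabla^2\pi_{\ba}\|\le B^2$ for all $\ba$.

\paragraph{Chains.}
Let $1\le K\le T$ be an integer, to be fixed in \eqref{eq:normalize}. Put $\gamma=b^2/(BT)$. Let $\gamma_l=\gamma$ for $l\le K$ and $\gamma_l=2^{l-K}\gamma$ for $l>K$. Let $J>K$ be the first index with $\gamma_J\ge\sqrt\ell$, and write $R=\gamma_J\le2\sqrt\ell$. Then $J-K=\mO(\log(Z/\delta))$.

Choose vectors $\p_{\ba,l}\in\{-1,1\}^W$ for $\ba\in\mA$ and $1\le l\le J$, and define
\begin{equation}\label{eq:chain}
q_{\ba,0}=1,\qquad q_{\ba,l}=\frac{\langle\p_{\ba,l},\s_l\rangle}{W},\qquad H_{\ba}(\s)=\sum_{l=1}^K\sigma(q_{\ba,l-1})(2+q_{\ba,l}).
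\end{equation}
We abbreviate $\p_l=\p_{\bet,l}$ and $q_l=q_{\bet,l}$. Every candidate has a chain of $K$ links. Only the correct chain continues beyond link $K$, with scales that double:
\[
f_{\rm lock}=\alpha f_0(\w)+f_{\rm fil}-\gamma^2\sum_{\ba\in\mA}\pi_{\ba}H_{\ba}(\s)-\sum_{l=K+1}^J\gamma_l^2\,\sigma(q_{l-1})(2+q_l).
\]
The last link replaces the whole objective by a quadratic. Let $\hat\bu^\star$ be the point at which $\s_J=\p_J$ and all other variables are zero. Define
\begin{align}
f_{\rm open}&=\tfrac12\|\hat\x-\hat\x^\star\|^2-\tfrac12\|\hat\y-\hat\y^\star\|^2,\qquad \vartheta=\sigma(q_J-\tfrac14),\notag\\
\hat f&=(1-\vartheta)f_{\rm lock}+\vartheta f_{\rm open}-C_1R^2\sigma(q_J)(2+q_J).\label{eq:fhat}
\end{align}
Here $C_1=1+C_0\max\sigma'$, where $C_0$ is the constant in the next lemma.

\begin{lemma}[Regularity]\label{lem:regular}
There are absolute constants $C_0$ and $L_0\ge2$, independent of $K$, such that on $\hat\U$
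\[
|f_{\rm open}-f_{\rm lock}|\le C_0R^2,\qquad \|\nabla\hat f\|\le L_0R,\qquad\|\nabla^2\hat f\|\le L_0,
\]
and $\diam(\hat\U)\le L_0R$. In case~(iii), $\hat f$ is $\tfrac12$-strongly concave in $\hat\y$.
\end{lemma}
\begin{proof}
The diameter is $\mO(R)$ because $\ell\le R^2$, $k\ell b^2\le1$ and $\sum_l\gamma_l^2=\mO(R^2)$. Say that a function is \emph{moderate} if its value, gradient and Hessian are $\mO(R^2)$, $\mO(R)$ and $\mO(1)$, respectively. The functions $\alpha f_0$ and $f_{\rm open}$ are moderate. So is $f_{\rm fil}$, since the linear maps $\hat\bu\mapsto(b(\z_i-\w))_i$ and $\hat\bu\mapsto(b^2(\z_i'-\z_i))_i$ have norm at most $2$.

For fixed $\ba$, the linear functionals $\gamma_lq_{\ba,l}$, $1\le l\le J$, of $\hat\bu$ are orthonormal. In these coordinates, $\gamma^2H_{\ba}$ has a tridiagonal Hessian with bounded entries. Its value is at most $3K\gamma^2$ and its gradient is $\mO(\gamma\sqrt K)$. Since $B\gamma T\le1$, the product rule shows that $\gamma^2\pi_{\ba}H_{\ba}$ is moderate. Near any point, at most two such terms are present. The last sum in $f_{\rm lock}$ is moderate by the same tridiagonal structure, because $\gamma_l/\gamma_{l-1}=2$ and $\sum_l\gamma_l^2=\mO(R^2)$.

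Thus $f_{\rm lock}$ is moderate, which gives $C_0$. As $\|\nabla q_J\|=1/R$, the product rule shows that $\hat f$ is moderate too.

In case~(iii), $\hat\y$ consists of the vectors $b\z_i$ with $\varsigma_i=-1$. Hence
\[
\nabla^2_{\hat\y\hat\y}f_{\rm lock}\preceq(-1+b^2+6K\gamma^2B^2)I\preceq-\tfrac12I .
\]
The claim follows because $\nabla^2_{\hat\y\hat\y}f_{\rm open}=-I$ and $q_J$ does not depend on $\hat\y$.
\end{proof}

We complete the construction by setting
\begin{equation}\label{eq:normalize}
K=\Big\lfloor\frac{T}{24L_0}\Big\rfloor,\qquad\lambda=L_0R,\qquad\U=\hat\U/\lambda,\qquad f(\bu)=\frac{\hat f(\lambda\bu)}{L_0\lambda^2},\qquad \bu^\star=\hat\bu^\star/\lambda .
\end{equation}
Then Assumption~\ref{ass:1} holds, and in case~(iii) $f$ is $1/(2L_0)$-strongly concave in $\y$. For large $C$, \eqref{eq:sizes} gives $K\ge16$ and $J\le T$, so the dimension is $Z^{\mO(1)}$. The box and its blocks do not depend on $f_0$, $\bet$ or the vectors $\p_{\ba,l}$.

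\subsection{Proof of Convergence for the Tuned Method}\label{sec:tuned}
Consider a sequence \eqref{eq:inexact}. Then $\hat\bu^t=\lambda\bu^t$ satisfies the same recursion for $\hat f$, with $h$ replaced by $\hat h=h/L_0$ and with errors of norm at most $L_0\lambda\xi$. For large $C$, these errors are at most $b^2\gamma/\sqrt W$.

We work with the unscaled variables. Define the \emph{force} on a coordinate to be the corresponding entry of the perturbed descent-ascent operator of $\hat f$, negated and divided by the scale of that coordinate. One iteration adds $\mu$ times the force to the coordinate and clips the result to its range. For a coordinate in block $i$,
\[
\mu\in[e^{-\delta}\hat h\eta_i,\,e^{\delta}\hat h\eta_i]\subseteq[\hat h/(2\kappa),1].
\]
Every scale is at least $\gamma/\sqrt W$, so the error changes each force by at most $b^2$.

Where $q_J<1/2$, we have $\vartheta\equiv0$, and the forces on $w_j$, $z_{ij}$ and $z_{ij}'$ are respectively
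\begin{equation}\label{eq:forces}
-\alpha G_{0,j}(\w)\pm b,\qquad w_j-z_{ij}\pm b,\qquad z_{ij}-z_{ij}'\pm b .
\end{equation}
Indeed, the reverse influence of the filters is at most $2(k+1)b^2$ on $w_j$ and at most $4b^2$ on $z_{ij}$. The functions $\pi_{\ba}$ contribute at most $6K\gamma^2B/b^2\le b^2$, and $(2k+6)b^2\le b$. By \eqref{eq:forces} and the choice of ranges, the filters are never clipped in this region.

The next lemma is the central step. It shows that the objective recognizes the step-sizes from any starting point.

\begin{lemma}[Identification of the step-sizes]\label{lem:identify}
Let $t_1=\lceil2\kappa\log(10/b)/\hat h\rceil$. Suppose that $3t_1\le t\le T/\hat h$ and that $q_J<1/2$ at all times before $t$. Then, at time $t$, we have $\pi_{\bet}=1$ and $\pi_{\ba}=0$ for all $\ba\ne\bet$.
\end{lemma}
\begin{proof}
We repeatedly use the following fact. Suppose a scalar sequence satisfies
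\begin{equation}\label{eq:relax}
r^{\tau+1}=(1-\mu_\tau)r^\tau+\mu_\tau g^\tau,\qquad\mu_\tau\in[\hat h/(2\kappa),1],
\end{equation}
with all $g^\tau$ in an interval $I$, and starts within distance $10$ of $I$. Its distance to $I$ shrinks by a factor $1-\mu_\tau$ or better at each step, so it is at most $b$ from $t_1$ steps on.

If $\omega(\w^t)=0$, the claim is immediate. Assume $\omega(\w^t)>0$. By \eqref{eq:forces}, for $\tau\le t$,
\begin{equation}\label{eq:slow}
\|\w^\tau-\w^t\|\le t\,e^\delta\hat h\,(\alpha+\sqrt\ell\,b)\le3T\alpha=3\cdot10^{-4}\nu .
\end{equation}
Fix $j$ with $v_j(\w^t)>0$. Then $\Gamma_j^+(\w^t)>\nu/4$, so $-G_{0,j}(\w^t)>\nu/4$ and $1-w_j^t>\nu/4$. Let $i(j)$ be the block of $w_j$, and put
\[
V=\alpha\,\eta_{i(j)}|G_{0,j}(\w^t)|\in[\rho,\alpha].
\]
Note that $b\le\delta V/100$ and $V/\eta_i\le1$ for all $i$. We suppress the index $j$ and write $\Delta$ for the increment in one iteration. All statements below concern iterations up to time $t$. By \eqref{eq:slow} and the Lipschitz continuity of $G_0$, the coordinate $w$ is never clipped, and
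\[
\Delta w=\hat hV(1\pm0.02).
\]
The lag $w-z_i$ obeys \eqref{eq:relax} with $g^\tau=\Delta w/\mu_\tau\pm b$. Hence, from time $t_1$ on,
\begin{equation}\label{eq:lag1}
\eta_i(w-z_i)=V(1\pm0.04),\qquad\Delta z_i=\hat hV(1\pm0.06)\qquad(0\le i\le k).
\end{equation}
The lag $z_i-z_i'$ obeys \eqref{eq:relax} with $g^\tau=\Delta z_i/\mu_\tau\pm b$, where now $\mu_\tau\in[e^{-\delta}\hat h,e^\delta\hat h]$. Hence, from time $2t_1$ on,
\begin{equation}\label{eq:lag2}
z_i-z_i'=V(1\pm0.08)\qquad(1\le i\le k).
\end{equation}

These estimates have constant relative accuracy. To reach accuracy $\delta$, consider the defect
\[
\Xi_i=\eta_i(z_0-z_i')-(z_i-z_i'),\qquad\text{for which}\qquad
\Delta\Xi_i=\eta_i\Delta z_0-\Delta z_i+(1-\eta_i)\Delta z_i' .
\]
The ideal values of the three increments are $\hat h(w-z_0)$, $\hat h\eta_i(w-z_i)$ and $\hat h(z_i-z_i')$. When they are substituted, $w$ cancels and the right-hand side equals $-\hat h\Xi_i$. By \eqref{eq:forces}, \eqref{eq:lag1} and \eqref{eq:lag2}, from time $2t_1$ on each true increment differs from its ideal value by at most
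\[
\hat h\big(1.08(e^\delta-1)V+e^\delta b\big)\le1.1\,\hat h\delta V .
\]
The absolute values of the three coefficients sum to $2$, so $\Delta\Xi_i=-\hat h\Xi_i\pm2.2\,\hat h\delta V$. A third use of \eqref{eq:relax}, together with \eqref{eq:lag2}, gives at time $t$
\[
|\Xi_i|\le2.2\,\delta V+b\le3\delta(z_i-z_i'),\qquad z_i-z_i'\ge0.92\rho .
\]

For coordinates with $v_j(\w^t)<0$, the same argument applies with all lags and increments reversed in sign. Multiply these bounds by $|v_j(\w^t)|$ and sum over $j$. Since $|v_j(\w^t)|=1$ for some $j$, we obtain $|\eta_iE_i'-E_i|\le3\delta E_i$ and $E_i\ge\rho/2$ for every $i$. Thus $\chi_{\bet}=1$, and all other $\chi_{\ba}$ vanish because the supports are disjoint.
\end{proof}

\begin{proof}[Proof of properties (i) and (ii) in Theorem~\ref{thm:hard}]
Say that link $l$ is \emph{driven} if the force on each coordinate of $\s_l$ has the sign of the corresponding entry of $\p_l$ and magnitude at least $1/2$. A link that is driven for $t_2=\lceil5/\hat h\rceil$ consecutive iterations reaches the corner $\s_l=\p_l$. It stays there as long as it is driven.

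We first claim that $q_J\ge1/2$ at some time no later than $t_*=3t_1+Jt_2$. By \eqref{eq:sizes} and \eqref{eq:normalize}, for large $C$,
\begin{equation}\label{eq:time}
t_*+t_2\le\frac{6K+\mO(\kappa\log(Z/\delta))}{\hat h}\le\frac{T}{2L_0\hat h}=\frac{T}{2h}.
\end{equation}
Suppose the claim fails. Then Lemma~\ref{lem:identify} applies at every time in $[3t_1,t_*]$. At these times only the correct chain contributes to the gradient with respect to $\s$, and
\[
-\frac{\partial\hat f}{\partial q_l}\ge\gamma_l^2\,\sigma(q_{l-1})\qquad(1\le l\le J),
\]
because $\sigma'\ge0$ and every factor $2+q$ is positive. Up to the error $b^2$ in each coordinate, the force on $\s_l$ is therefore $\p_l$ times a number that is at least $\sigma(q_{l-1})$. So link $l$ is driven whenever $q_{l-1}=1$. By induction, $q_l=1$ throughout $[3t_1+lt_2,t_*]$. For $l=J$ this is a contradiction.

Next, suppose that $q_J\ge1/2$. By \eqref{eq:fhat}, the force on $\s_J$ is, up to the same error,
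\[
\Big(C_1+(1-\vartheta)\sigma(q_{J-1})-\sigma'(q_J-\tfrac14)\frac{f_{\rm open}-f_{\rm lock}}{R^2}\Big)\p_J+\vartheta(\p_J-\s_J).
\]
The coefficient in parentheses is at least $1$ by the choice of $C_1$, and no entry of $\p_J-\s_J$ has sign opposite to that of $\p_J$. Thus link $J$ is driven, whatever the other variables are, and $q_J$ does not decrease. It follows that $\s_J=\p_J$ at all times $t\ge t_*+t_2$.

Where $q_J>3/4$, we have $\hat f=f_{\rm open}-C_1R^2(2+q_J)$. Hence, for $t\ge t_*+t_2$, $G(\bu^t)$ agrees with $(\bu^t-\bu^\star)/L_0$ outside the coordinates of $\s_J$. On those coordinates, $-G(\bu^t)$ lies in the normal cone. So $\bu^t$ is a $\|\bu^t-\bu^\star\|$-GS, and
\[
\|\bu^{t+1}-\bu^\star\|\le\Big(1-\frac{h}{2L_0\kappa}\Big)\|\bu^t-\bu^\star\|+2h\xi .
\]
With \eqref{eq:time} and $\diam(\U)\le1$, this proves \eqref{eq:linear} for $c\le1/(2L_0)$ and $C\ge4L_0$.

The same formula for $\hat f$ shows that $\bu^\star$ is a $0$-GS and that $f$ has the stated form near it. Any $0$-GS is a fixed point of GDA, so it equals $\bu^\star$ by \eqref{eq:linear}. Finally, for $h=1$, $\xi=0$ and $t\ge T$, the right-hand side of \eqref{eq:linear} is at most $e^{-cT/(2\kappa)}\le\epsilon$. Thus the problem belongs to $\mF$.
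\end{proof}

\subsection{Proof of the Lower Bounds}\label{sec:lower}
\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
We allow queries to return derivatives of all orders. The normalization \eqref{eq:normalize} is the same for all instances, so we may work with $\hat f$. Consider the reference function
\[
\bar f=\alpha f_0(\w)+f_{\rm fil}-\gamma^2\sum_{\ba\in\mA}\chi_{\ba}H_{\ba}(\s),
\]
which does not depend on the choice of $\bet$. Call a point \emph{uninformative} if its component $\w$ is not solved and $q_{\bet,l}<1/4$ for all $K\le l\le J$. Near such a point, $\hat f=\bar f$.

An uninformative point is not a $3\epsilon$-GS of the normalized problem. Indeed, some gain exceeds $\nu$, so some $w_j$ is free to move in the direction of $-G_{0,j}(\w)$, and $|G_{0,j}(\w)|>\nu$. By \eqref{eq:forces}, the stationarity residual of $f$ is at least $\alpha\nu/(2L_0\lambda)$. This is at least $Z^{-\mO(1)}$, independently of $\delta$, and so it exceeds $3\epsilon$ for large $C$.

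Take an algorithm that makes $Q\le KM/8$ queries, counting its output as the last one. Draw $\bet$ uniformly from $\mA$ and the vectors $\p_{\ba,l}$ uniformly from $\{-1,1\}^W$, all independently, and run the algorithm on $\bar f$. We bound the probability that some query is informative.

First, this experiment is itself a randomized algorithm that makes at most $TM$ queries to $f_0$. By Proposition~\ref{prop:core}, we can fix $f_0$ so that a solved point is queried with probability at most $1/8$.

Second, with $f_0$ fixed, each query lies in the closed support of at most one $\chi_{\ba}$. Label the query with that candidate, or with a fixed default if there is none. It can then be answered by one query to $H_{\ba}$. Lemma~\ref{lem:chains} in Appendix~\ref{app:lemmas} shows that, except with probability $QMJe^{-W/32}\le1/8$, no query has $q_{\ba,l}\ge1/4$ unless at least $l$ earlier queries carry the label $\ba$.

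Third, at most $Q/K\le M/8$ labels are used $K$ times or more. The run on $\bar f$ is independent of $\bet$, so $\bet$ is among these labels with probability at most $1/8$.

With probability at least $5/8$, therefore, every query is uninformative. On this event the runs on $\bar f$ and $\hat f$ coincide, and the output is not a $3\epsilon$-GS. By averaging, there is an instance on which the algorithm succeeds with probability at most $3/8$. Hence more than $KM/8-1\ge KM/16=\Omega(TM)$ queries are necessary. In case~(iii), all instances are strongly concave in $\y$ by Lemma~\ref{lem:regular}.
\end{proof}

\subsection{Proof of the Upper Bounds and of Corollary~\ref{cor:main}}\label{sec:upper}
\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By maximality, the subset in Algorithm~\ref{alg:grid} contains a candidate $\ba$ within distance $\delta$ of $\bet$. Then $D_{\ba}\in\mD(\bet,\delta)$, so the corresponding $\bu^T$ is an $\epsilon$-GS. Each candidate costs $T+1$ queries, including the test.
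\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For $\mS=[1/\kappa,1]^k$ we have $M(\delta)=(1+\lfloor\delta^{-1}\log\kappa\rfloor)^k$. Part~(i) follows because $1+\lfloor r/10\rfloor\ge(1+r)/11$ for $r\ge0$. In part~(ii), $M(\delta)=M(10\delta)=2^k$.

For the lower bound in part~(iii), let $\delta'=e^{-T/(4C)}\le\epsilon\le2^{-8}$. The class with tolerance $0$ contains the class with tolerance $\delta'$. Theorem~\ref{thm:main}(ii) applies to the latter with $\kappa=2$, and
\[
M(10\delta')\ge\Big(\frac{\log2}{10\delta'}\Big)^k\ge(\delta')^{-k/2}=e^{kT/(8C)} .
\]

For the upper bound, run GDA from a common starting point for each $\ba$ in a grid of mesh $\mu=2^{-T}\epsilon/40$ in $[1/2,1]^k$. The grid has $2^{\mO(kT)}$ points. For some $\ba$ we have $\|D_{\ba}-D_{\bet}\|\le\mu$. By Assumption~\ref{ass:1}, the distance $r_t$ between that run and the tuned run satisfies $r_{t+1}\le2r_t+\mu$. Hence $r_T\le\epsilon/40$.

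Write $\bu^+=\proj_{\U}(\bu-G(\bu))$. The function $\bu\mapsto\|\bu^+-\bu\|$ is $3$-Lipschitz and is at most $\sqrt2\epsilon$ at an $\epsilon$-GS. Also, $\bu^+$ is always a $2\|\bu^+-\bu\|$-GS, because $\bu-G(\bu)-\bu^+\in\partial\iota_{\U}(\bu^+)$. Applying this extra step at the end of each run thus produces a point with residual at most $2(\sqrt2+3/40)\epsilon\le3\epsilon$. One further query per run identifies such a point.
\end{proof}

\section{Consequences for Existing Algorithms}\label{sec:existing}
Theorem~\ref{thm:main} covers line searches and adaptive step-size rules, since it places no restriction on how gradients are used. It also covers methods that have parameters of their own, even when these are chosen with hindsight for each problem.

\begin{corollary}[Parameters cannot be compressed]\label{cor:advice}
Assume the hypotheses of Theorem~\ref{thm:main}(ii). Consider a randomized algorithm with $P$ parameter settings, each using at most $Q$ queries. If, for every problem in $\mF$, some setting returns a $3\epsilon$-GS with probability at least $1/2$, then $P(Q+1)\ge cTM$.
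\end{corollary}
\begin{proof}
Run all the settings, test their outputs, and apply Theorem~\ref{thm:main}(ii).
\end{proof}
In the setting of Corollary~\ref{cor:main}(ii), any method that uses $(kT)^{\mO(1)}$ queries must thus be supplied with $k-\mO(\log(kT))$ bits about the problem. Tuned GDA uses $k$ bits.

Nor does the exponential gap depend on taking plain GDA as the tuned method. With block step-sizes $hD_{\bet}$, the DS-OGDA method of \citet{zheng2025} reads
\begin{align*}
\tilde G^t&=G(\bu^t)+\diag(r_{\x}I,r_{\y}I)(\bu^t-\tilde\bu^t),\\
\bu^{t+1}&=\proj_{\U}\big(\bu^t-hD_{\bet}(2\tilde G^t-\tilde G^{t-1})\big),\\
\tilde\bu^{t+1}&=\tilde\bu^t+\diag(\beta_{\x}I,\beta_{\y}I)(\bu^t-\tilde\bu^t),
\end{align*}
with $\bu^{-1}=\tilde\bu^{-1}=\tilde\bu^0=\bu^0$. For $r_{\x}=r_{\y}=0$ this is optimistic GDA.

\begin{corollary}[Tuned DS-OGDA]\label{cor:dsogda}
Fix $r_{\x},r_{\y}\ge0$ and $\beta_{\x},\beta_{\y}\in(0,1]$, on which hidden constants may now depend. For every $k\ge2$ there are numbers $\epsilon,h\ge k^{-\mO(1)}$ and a family of problems of dimension $k^{\mO(1)}$, satisfying Assumption~\ref{ass:1}, with the following properties. On each problem, DS-OGDA with some $\bet\in\{1/2,1\}^k$ reaches a $3\epsilon$-GS in $k^{\mO(1)}$ iterations from every starting point. Every algorithm that finds a $3\epsilon$-GS with probability at least $1/2$ on all of these problems needs $\Omega(2^k)$ queries.
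\end{corollary}
\begin{proof}
Take the family of Theorem~\ref{thm:hard} in the setting of Corollary~\ref{cor:main}(ii), with $T=\mO(\log k)$ and $\epsilon=(kT)^{-C}$. Let $r=\max\{r_{\x},r_{\y}\}$ and $\beta=\min\{\beta_{\x},\beta_{\y}\}$. Since $\tilde\bu^t\in\U$, we have $\|\tilde G^t\|\le1+r$, and so $\|\bu^{t+1}-\bu^t\|\le3h(1+r)$. It follows by induction that $\|\bu^t-\tilde\bu^t\|\le3h(1+r)/\beta$. Thus DS-OGDA has the form \eqref{eq:inexact} with $\xi=3h(1+r)(1+3r/\beta)$. An inverse-polynomial $h$ ensures $\xi\le(\delta/Z)^C$ and $C\kappa\xi\le\epsilon$. Now apply \eqref{eq:linear} with $t=\lceil T/h\rceil$.
\end{proof}

What additional knowledge makes tuning cheap? It suffices to know a list that contains a strict Lyapunov function for the tuned dynamics. Let $\bar G(\bu)$ be the element of least norm in $G(\bu)+\partial\iota_{\U}(\bu)$. On a box, GDA with infinitesimal steps has velocity $-D_{\bet}\bar G(\bu)$. The next result is an application of the fixed-point method for $\Phi$-regret minimization \citep{gordon2008}.

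\begin{proposition}[Listed Lyapunov functions]\label{prop:lyap}
Let Assumption~\ref{ass:1} hold and let $\mS$ be finite. Suppose we are given $\mu>0$ and a finite set $\mV$ of $C^1$ functions on $\U$ with gradients of norm at most $1$. Assume that, for some unknown $(V,\bet)\in\mV\times\mS$,
\[
\langle\nabla V(\bu),D_{\bet}\bar G(\bu)\rangle\ge\mu\qquad\text{whenever $\bu\in\U$ is not an $\epsilon$-GS.}
\]
Then an $\epsilon$-GS can be found with at most $1+2\mu^{-2}\log(|\mV||\mS|)$ queries.
\end{proposition}
\begin{proof}
Give each pair $(V,\ba)\in\mV\times\mS$ the initial weight $1$. In each round, let $\Psi$ be the weighted average of the vector fields $D_{\ba}\nabla V$. By Brouwer's theorem, there is $\bu\in\U$ with $\langle\Psi(\bu),\bu'-\bu\rangle\ge0$ for all $\bu'\in\U$. Finding it requires no query. Query $\bu$, and stop if it is an $\epsilon$-GS. Otherwise, multiply each weight by $\exp(\mu\langle\nabla V(\bu),D_{\ba}\bar G(\bu)\rangle)$.

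The inner products in the exponents lie in $[-1,1]$. Their weighted mean is $\langle\Psi(\bu),\bar G(\bu)\rangle\le0$, since $-\bar G(\bu)$ is a feasible direction. By Hoeffding's lemma, the total weight grows by a factor of at most $e^{\mu^2/2}$. The weight of the correct pair grows by a factor of at least $e^{\mu^2}$. After $Q$ unsuccessful rounds, therefore, $e^{\mu^2Q/2}\le|\mV||\mS|$.
\end{proof}
This bound counts queries and makes no claim about running time. It is logarithmic in the number of candidates, whereas the bound of Theorem~\ref{thm:main} is linear. The contrast parallels the two kinds of hypotheses in Section~\ref{sec:intro}. Analyses of VI type typically use a weighted distance to a solution, and such functions can be listed, up to discretization, without seeing $f$. Analyses under one-sided conditions build their Lyapunov functions out of $f$ itself.

\section{Conclusion}\label{sec:conclusion}
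For box-constrained smooth minimax problems in the parameter range of Theorem~\ref{thm:main}, the promise that some step-sizes make GDA converge globally is worth essentially no more than the grid search it permits. The resulting cost is exponential in the number of step-sizes, already at inverse-polynomial accuracy. An efficient universal method must therefore rely on more than tunability, for example on one-sided structure or on a known family of Lyapunov functions. Two questions remain open. Our problems are nonconvex in $\x$, and we do not determine the price of tuning for convex-concave problems. Also, for continuous ranges of step-sizes, the bounds in Corollary~\ref{cor:main}(i) differ by a constant factor per unknown step-size.

\newpage
\section*{Appendix}
\appendix
This appendix proves the two auxiliary lower bounds used in Section~\ref{sec:proof}.

\section{Some Useful Lemmas}\label{app:lemmas}
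The first lemma says that a query reveals at most one link of one chain.

\begin{lemma}[Hidden chains]\label{lem:chains}
Let $\mA$ be a finite set and $K\le J$. Let the vectors $\p_{\ba,l}$, for $\ba\in\mA$ and $1\le l\le J$, be independent and uniform in $\{-1,1\}^W$, and define $q_{\ba,l}$ and $H_{\ba}$ by \eqref{eq:chain}. A randomized algorithm makes $Q$ adaptive queries $(\ba,\s)$ with $\s\in[-1,1]^{WJ}$, each answered by the value and all derivatives of $H_{\ba}$ at $\s$. With probability at least $1-Q|\mA|Je^{-W/32}$, every query satisfies $q_{\ba',l}(\s)<1/4$ for all $\ba'\in\mA$ and all $l$ greater than the number of earlier queries with label $\ba'$.
\end{lemma}
\begin{proof}
Consider a modified oracle. At the $i$th query with label $\ba$, it reveals $\p_{\ba,i}$ if $i\le J$, and it answers using only the terms $l\le i$ of $H_{\ba}$. Conditionally on the history, the unrevealed vectors remain independent and uniform. By Hoeffding's inequality, a given unrevealed vector has $q_{\ba',l}(\s)\ge1/4$ at the next query with probability at most $e^{-W/32}$. A union bound proves the claim for the modified oracle.

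On the event in the claim, each omitted term has $q_{\ba,l-1}(\s)<1/4$ and therefore vanishes near $\s$. So the two oracles produce the same run on this event.
\end{proof}

The second lemma is the randomized version, due to \citet{babichenko2016}, of the lower bound of \citet{hirsch1989}. Since a solution can be checked with one query, the particular constant success probability is immaterial.

\begin{lemma}[Babichenko]\label{lem:brouwer}
There are absolute constants $\lambda_0,c_1>0$ and $\epsilon_0\in(0,1)$ such that the following holds for all sufficiently large $m$. No randomized algorithm that evaluates $g$ at most $2^{c_1m}$ times finds a point $\x$ with $\|g(\x)-\x\|_\infty\le\epsilon_0$, with probability at least $1/8$, for every map $g:[0,1]^m\to[0,1]^m$ that is $\lambda_0$-Lipschitz in the maximum norm.
\end{lemma}

\section{Proof of Proposition~\ref{prop:core}}\label{app:core}
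Both versions use the bound
\begin{equation}\label{eq:gain}
\langle G_0(\w),\w-\w'\rangle\le\ell\max_{j,\pm}\Gamma_j^\pm(\w)\qquad\text{for all }\w'\in[0,1]^\ell,
\end{equation}
which holds because each summand on the left is affine in $w_j'$. We call the left-hand side the gain of the move from $\w$ to $\w'$. Other notation in this appendix is local to it.

\begin{proof}[Proof of version (a)]
Let $g$ be a map as in Lemma~\ref{lem:brouwer}. Like the reduction of \citet{bernasconi2026}, ours uses the fixed-point problem at an inner and an outer level, although the gadgets differ.

\emph{Step 1: Smoothing.} Let $\mu=\epsilon_0/\lambda_0$. For $0\le i\le m$, consider the cubical grid with vertices $\mu(\mathbb Z^m+\frac{i}{m+1}\bm1)$. Let $\bm o_i(\x)$ be the projection onto $[0,1]^m$ of the center of a cell containing $\x$, and put
\[
\psi_i(\x)=\prod_{j=1}^m\sigma\Big((m+1)\dist\Big(\frac{x_j}{\mu}-\frac{i}{m+1},\mathbb Z\Big)\Big),\qquad
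\bc(\x)=\frac{\sum_i\psi_i(\x)\,g(\bm o_i(\x))}{\sum_i\psi_i(\x)} .
\]
Each $\psi_i$ is smooth and vanishes near the cell boundaries of its grid. For each $j$, the $j$th factor is less than $1$ for at most one $i$. Hence some $\psi_i(\x)$ equals $1$.

It follows that $\bc$ is a smooth map of $[0,1]^m$ into itself, with derivatives of orders up to three bounded by $m^{\mO(1)}$. It satisfies $\|\bc(\x)-g(\x)\|_\infty\le\epsilon_0/2$, and near any point it is determined by $m+1$ values of $g$. Call $\x$ \emph{nearly fixed} if $\|\bc(\x)-\x\|_\infty\le\epsilon_0/2$. Such a point solves the problem in Lemma~\ref{lem:brouwer}.

\emph{Step 2: The inner gadget.} Let $\varphi(r)=\sigma(8r/\epsilon_0^2)$, and let $\sigma_i=\sigma(3\theta-i+1)$ for $i=1,2,3$. For $\theta\in[0,1]$ and $\x,\y\in[0,1]^m$, define
\[
F(\theta;\x,\y)=(1-\sigma_2)\,\varphi\big(\sigma_1\|\x-\y\|^2\big)+\sigma_2\Big(1-\varphi\big((1-\sigma_3)\|\y-\bc(\x)\|^2\big)\Big).
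\]
Then $0\le F\le1$, with $F\equiv0$ near $\theta=0$ and $F\equiv1$ near $\theta=1$. We claim that, if $\x$ is not nearly fixed,
\begin{equation}\label{eq:gadget}
\partial_\theta F\le C_2m\max\big\{0,\ \langle\nabla_{\x}F,\x-\y\rangle,\ \langle\nabla_{\y}F,\bc(\x)-\y\rangle\big\}
\end{equation}
for an absolute constant $C_2$. There are three cases.
\begin{itemize}
\item For $\theta\le1/3$, we have $F=\varphi(\sigma_1\|\x-\y\|^2)$. Thus $\partial_\theta F=\sigma_1'\varphi'\|\x-\y\|^2$ and $\langle\nabla_{\x}F,\x-\y\rangle=2\sigma_1\varphi'\|\x-\y\|^2$. Wherever $\varphi'\ne0$, we have $\sigma_1\ge\epsilon_0^2/(32m)$, which gives \eqref{eq:gadget}.
\item For $1/3\le\theta\le2/3$, we have $\partial_\theta F=\sigma_2'\big(1-\varphi(\|\y-\bc(\x)\|^2)-\varphi(\|\x-\y\|^2)\big)$. One of the two distances is at least $\epsilon_0/4$, so one value of $\varphi$ is $1$ and $\partial_\theta F\le0$.
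\item For $\theta\ge2/3$, we have $\partial_\theta F=\sigma_3'\varphi'\|\y-\bc(\x)\|^2$ and $\langle\nabla_{\y}F,\bc(\x)-\y\rangle=2(1-\sigma_3)\varphi'\|\y-\bc(\x)\|^2$. We conclude as in the first case.
\end{itemize}
Let $S(\theta;\x,\y)$ be the $1$-periodic extension of $F(\theta;\x,\y)-\theta$. It is smooth, $|S|\le1$, and $\partial_\theta S=\partial_\theta F-1$, with $F$ evaluated at the fractional part of $\theta$.

\emph{Step 3: The objective.} The minimizing variables are $\x_0,\x_1,\ldots,\x_m$ and the maximizing variables are $\y_1,\ldots,\y_m$, all in $[0,1]^m$. Thus $\ell=m+2m^2$. Define
\[
\tilde f_0=\tau\sum_{j=1}^m\sum_{\varsigma=\pm1}A_{j,\varsigma}(\x_0)\,S\Big(\frac{\varsigma x_{0j}}{\tau};\x_j,\y_j\Big),\qquad
A_{j,\varsigma}(\x_0)=\sigma\Big(\frac{\varsigma(c_j(\x_0)-x_{0j})}{\epsilon_0}\Big),
\]
where $\tau=m^{-\mO(1)}$ is so small that $\tau\sum_{j,\varsigma}\|\nabla A_{j,\varsigma}\|\le1/4$ for every $g$.

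Suppose that none of $\x_0,\ldots,\x_m$ is nearly fixed. Choose $j$ and $\varsigma$ with $\varsigma(c_j(\x_0)-x_{0j})>\epsilon_0/2$. Then $A_{j,\varsigma}=1$ and $A_{j,-\varsigma}=0$. With $F$ evaluated at the arguments of the $(j,\varsigma)$ term, we get
\[
\varsigma\,\partial_{x_{0j}}\tilde f_0\le\partial_\theta F-\tfrac34,\qquad\nabla_{\x_j}\tilde f_0=\tau\nabla_{\x}F,\qquad\nabla_{\y_j}\tilde f_0=\tau\nabla_{\y}F .
\]
If $\partial_\theta F\le1/4$, then moving $x_{0j}$ to $c_j(\x_0)$ has gain at least $\epsilon_0/4$. Otherwise, by \eqref{eq:gadget}, either moving $\x_j$ to $\y_j$ or moving $\y_j$ to $\bc(\x_j)$ has gain at least $\tau/(4C_2m)$.

Divide $\tilde f_0$ by a number $m^{\mO(1)}$, independent of $g$, to obtain a function $f_0$ with the required derivative bounds. By \eqref{eq:gain}, there is $\nu=m^{-\mO(1)}$ such that, at every solved point, one of $\x_0,\ldots,\x_m$ is nearly fixed.

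\emph{Step 4: Counting queries.} Answering one query to $f_0$, and testing its $m+1$ candidate fixed points, takes at most $(m+2)^2$ evaluations of $g$. Choose $m=\mO(\log Q)$ large enough that Lemma~\ref{lem:brouwer} applies and $Q(m+2)^2\le2^{c_1m}$. An algorithm that queried a solved point with probability more than $1/8$ for every $g$ would contradict that lemma.
\end{proof}

\begin{proof}[Proof of version (b)]
Take a single chain $H$ as in \eqref{eq:chain}, with $K=J=Q$ and $W=\lceil32\log(8Q^2)\rceil$. Let $\ell=QW$ and $f_0(\w)=-H(2\w-\bm1)/N$, where $N=Q^{\mO(1)}$ is large enough for the derivative bounds. Write $\s=2\w-\bm1$.

Suppose that $q_Q<1/2$, and let $l$ be the first index with $q_l<1/2$. Then $\sigma(q_{l-1})=1$, so $\partial H/\partial q_l\ge1$. Moving $\s_l$ to $\p_l$ therefore has gain at least $1/(2N)$. By \eqref{eq:gain}, $\w$ is not solved for $\nu=1/(4N\ell)$.

For a random chain, Lemma~\ref{lem:chains} shows that all $Q$ queries have $q_Q<1/4$ with probability at least $7/8$. Averaging over the chain gives the required member of the family.
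\end{proof}

\end{document}
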